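\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thrm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{exmpl}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}

\title{On the Stability of Priority Scheduling in Erasure-Coded Cloud Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-tenant Distributed Storage System (DSS) stores class $i$ with an $(n,k_i)$ erasure code, sends each request to all $n$ servers, and cancels the redundant tasks once $k_i$ have finished. With identical servers, one expects stability whenever the load is below one. We prove that this fails under non-preemptive priority. For every $n\ge5$ there is a three-class system with Poisson arrivals, exponential service and load below one whose backlog tends to infinity almost surely. We then ask how much capacity can be lost when service times are exponential or bounded. If empty servers sleep at once and take a positive time to wake up, the load up to which stability is guaranteed is exactly $(n-k+1)/n$, where $k>n/2+1$ is the largest code dimension allowed. Without wake-up latency it exceeds $1/2$, and for $k=n$ it is at most $0.568$ for large $n$. The examples behind these upper bounds give two classes constant service times and start from an unbalanced state. For $k=n$ we also obtain the collapse to $1/n$ from the empty state, with slightly random service times. First-come-first-serve, in contrast, is stable at every load below one for any wake-up latency.
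\end{abstract}

\begin{IEEEkeywords}
Erasure Codes, Distributed Storage, Fork-Join Queues, Stability, Priority Scheduling, Sleep States.
\end{IEEEkeywords}

\section{Introduction}
A cloud storage system holds data of different kinds on the same servers. Frequently read (\emph{hot}) data is replicated, while rarely read (\emph{cold}) data is stored with high-rate codes. The operator may give the classes different priorities, and may let idle servers sleep to save energy. Kumar, Tandon and Clancy \cite{KTC} combined these features in the $(n,k_1,\ldots,k_R)$ Fork-Join model. They bounded its latency under First-Come-First-Serve (FCFS), preemptive priority and non-preemptive priority, leaving the wake-up latency out of the analysis.

Any study of latency or energy in this model starts from the traffic that it can carry. Lemma~1 of \cite{KTC} gives the stability condition for both priority policies as $\sum_i\lambda_il_i<nf\mu$, which says that work arrives more slowly than the $n$ servers together can process it. The derivation assigns to each server the fraction $k_i/n$ of the class $i$ tasks. This seems safe, because the servers are identical, follow the same rule and see the same arrivals. Sleep states seem equally harmless, because a congested server never sleeps.

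We show that both expectations are wrong for non-preemptive priority. The fraction $k_i/n$ is only an average over the servers. A server that falls behind on cold data can be made to serve \emph{more} than its share of hot data, and so it falls further behind while the other servers have time to spare. The resulting imbalance can be permanent.

Our contributions are the following. Stability here means sublinear growth of the backlog, and service times are exponential or bounded.
\begin{itemize}
\item For every $n\ge5$ we construct a system with load below one that is transient under non-preemptive priority. All its service times are exponential and there is no wake-up latency, so it lies in the model analyzed in \cite{KTC}.
\item For servers that sleep as soon as they are empty and have a positive wake-up latency, we find the guaranteed capacity exactly when the largest code dimension is $k>n/2+1$. It equals $n-k+1$ servers, the minimum distance of the weakest code. The matching examples have constant or nearly constant cold service times. With uncoded cold data, $n$ servers can thus be overwhelmed by little more than the work of one.
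\item Without wake-up latency, we prove that every non-idling policy considered here is stable below load $(n+1)/(2n)$. For large $n$, examples with constant cold service times show that this cannot be raised beyond $0.5671\ldots+o(1)$.
\item We show that FCFS loses no capacity for any wake-up latency, so the losses above are due to the scheduling policy.
\end{itemize}

\section{Related Work}
The single-class $(n,k)$ Fork-Join model of coded storage was analyzed by Joshi, Liu and Soljanin \cite{JLS}. The stability results that followed concern FCFS. Shneer and Stolyar \cite{SS} treat a multi-class model that includes exponential tasks with cancellation. They observe that it is stable at every load below one, because new work prefers lightly loaded servers. Our Lemma~\ref{lem:fcfs} is their observation with wake-up latency added. Stolyar \cite{Sto} shows, for general task sizes, that an FCFS system stays stable until its servers are fully utilized. Gao, Iravani and Perry \cite{GIP} find the maximal stability region of the single-class exponential system, and conditions under which heterogeneous servers attain it. None of these works treats priorities or sleep states.

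Priorities are known to destabilize networks in which jobs visit several stations \cite{LK,RS}. The closest result to ours is an example of Anton, Ayesta, Jonckheere and Verloop \cite{AAJV}, also described in the survey \cite{survey}. It has three servers, each job is replicated at two of them, and the system is unstable below load one. There the asymmetry is built in: job types use different servers, one server runs FCFS, and the other two give preemptive priority to particular types. Moyal and Perry \cite{MP} obtain instability of parallel servers from the routing rule. Our system has a single stage, no routing decisions and identical servers with one common policy. We know of no earlier instability result in this setting, or of an earlier determination of its worst-case capacity.

Several of our tools are standard. We study a backlogged server by giving it an infinite backlog, as in the method of induced chains \cite{FMM}. Our guaranteed capacity is in the spirit of global stability \cite{DVV}, and one of its lower bounds uses a maximum of linear Lyapunov functions, as in \cite{DW}.

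\section{System Model}
There are $n$ identical servers and $R$ classes. Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i$, and each places one task at every server. When $k_i$ of its tasks are complete, the job leaves and its other tasks are removed at once. Task service times are independent, with a law that depends only on the class and has mean $1/\mu_i$. Each class is either \emph{exponential} or \emph{bounded}, the latter meaning that its law is supported in a compact subset of $(0,\infty)$. In \cite{KTC} the analysis takes all classes exponential with $\mu_i=k_if\mu/l_i$, where $f\mu$ is the server speed. Any rates $\mu_i$ can be obtained by choosing the file sizes $l_i$.

A server falls asleep as soon as it holds no task. The next arrival starts a wake-up period of length $w\ge0$, during which the server does no work. If it holds no task when this period ends, it falls asleep again. This is the power model of \cite{KTC} with $d_l=0$ and $w_l=w$. For $w=0$, sleeping has no effect on the queues.

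A policy is \emph{non-idling} if every awake server that holds tasks is serving one. We always assume that a server takes the tasks of each class in order of arrival and does not know service times in advance. Under \emph{non-preemptive priority} (N-PQ), a server whose task is completed or removed takes next a task of the lowest-numbered class that it holds.

\begin{exmpl}\label{ex}
All our unstable systems have three classes and use N-PQ. Class~1 is \emph{hot}: it is exponential, with $k_1=1$, $\lambda_1=h\mu_1$ and $\mu_1$ large. Classes 2 and 3 are \emph{cold} and use a high-rate code. Class~2 has short tasks and a large rate $\lambda_2=K$. Class~3 has long tasks and rate $\lambda_3=\lambda$.

Call a server \emph{locked} while it serves a cold task. All awake servers that are not locked work on the oldest hot job, if there is one. By memorylessness, the hot jobs therefore form a single queue. Each brings exponential work of mean $1/\mu_1$, and this work is drained at a rate equal to the number of awake unlocked servers. A cold task can start only when the hot queue is empty.
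\end{exmpl}

The mechanism is as follows. Suppose that $1<h<n-1$ and $k_2=k_3=n$. If server~1 alone is locked on a long task, the others keep up with classes 1 and 2, and server~1 returns with a \emph{debt} of many short tasks. If instead the others are locked on long tasks, server~1 cannot empty the hot queue by itself. It then repays only one short task for each long task that the others serve. So it falls behind in class~3, and for this reason it is later locked alone again.

\subsection{Load and Guaranteed Capacity}
\begin{Def}
The load is $\rho=\frac1n\sum_i\bar k_i\lambda_i/\mu_i$, where $\bar k_i=k_i$ for an exponential class and $\bar k_i=n$ for a bounded class.
\end{Def}
An exponential job uses mean server time $k_i/\mu_i$ under every policy, including the time spent on removed tasks. A bounded job is charged for all its tasks, so $\rho$ never understates the work. For exponential classes, $\rho<1$ is the condition $\sum_i\lambda_il_i<nf\mu$ of \cite{KTC}.

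\begin{Def}
Let $N(t)$ be the number of jobs present. The system is \emph{stable} if $N(t)/t\to0$ almost surely from every initial state. It \emph{diverges} from a given state if $\liminf_{t\to\infty}N(t)/t>0$ with positive probability. The \emph{guaranteed capacity} $\rho^*(n,k,w)$ is the largest $r$ such that every system with $n$ servers, wake-up latency $w$, $\max_ik_i\le k$ and $\rho<r$ is stable under N-PQ.
\end{Def}

\section{Preliminaries}
\subsection{Work Balance}
For an exponential class, count the task completions that its jobs still need. For a bounded class, count the tasks present. Let $W(t)$ be the sum of these counts, with weight $1/\mu_i$ on class $i$. Let $U_j(t)$ be the number of tasks at server $j$, with weight $k_i/\mu_i$ on class $i$. The quantities $N$, $W$ and $\max_jU_j$ are within constant factors of each other.

Let $T_{j,i}(u,v)$ be the time that server $j$ spends on class $i$ during $[u,v]$. Exponential tasks are completed at rate $\mu_i$ per unit of server time, and a bounded task occupies its server for at most its service time. The strong law therefore gives, almost surely and uniformly in $0\le u\le v\le t$,
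\begin{align}
W(v)-W(u)&\le n\rho(v-u)-\sum_{j,i}T_{j,i}(u,v)+o(t),\label{eq:W}\\
U_j(v)-U_j(u)&\le n\rho(v-u)-\sum_{i}k_iT_{j,i}(u,v)+o(t).\label{eq:U}
\end{align}
If all classes are exponential, \eqref{eq:W} is an equality, so no policy is stable for $\rho>1$.

\subsection{The Saturated System}\label{sec:sat}
In Example~\ref{ex}, let $\cV$ be a set of $n-k_3+1$ servers. In the \emph{saturated system}, $\cV$ holds infinitely many old class~3 jobs that the other servers have completed. Suppose that, almost surely in this system, each server in $\cV$ starts class~3 tasks at an upper long-run rate below $\lambda$. Then arrivals minus starts grow linearly and have a finite minimum over time. With a large finite number of old jobs, the real system therefore has positive probability of agreeing with the saturated one forever. Hence it diverges.

\subsection{Drift Bounds}
We use three standard consequences of the supermartingale stopping theorem (see \cite{FMM,Hajek}). In each, $M$ is a stopping time, and the hypotheses hold conditionally on the past at each step before $M$.
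\begin{itemize}
\item[(D1)] If $F\ge0$ decreases in mean by at least the mean cost of each step, then the mean total cost is at most the initial value of $F$.
\item[(D2)] Suppose that $F\ge0$ has increments at most $\xi$, where $\E\xi\le-a<0$ and $\E e^{b|\xi|}\le B$ for some $b>0$. Then $\Prob(M>r)\le \E e^{cF_0-acr/2}$ for every $c>0$ that is small enough in terms of $a,b,B$.
\item[(D3)] If $Z_r\ge0$ and $\E e^{\kappa Z_r}\le e^{\alpha}$, then $\E\exp(\kappa\sum_{r\le M}Z_r-\alpha M)\le1$. Hence $\|\sum_{r\le M}Z_r\|_p\le C_{p,\kappa}(1+\alpha\|M\|_p)$ for $p\ge1$.
\end{itemize}

\section{Main Results}
\subsection{Statement of the Results}
We begin with FCFS, which serves as the benchmark.
\begin{Lem}\label{lem:fcfs}
Under FCFS, for any $w\ge0$, every system with $\rho<1$ is stable and has finite average latency.
\end{Lem}

Under N-PQ the same condition is not sufficient, even in the exponential model with $w=0$.
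\begin{Thrm}\label{thm:exp}
Let $w=0$ and $n\ge5$. There is an $(n,1,n,n)$ Fork-Join system with three exponential classes and $\rho<1$ that is transient under N-PQ. Started empty, it satisfies $N(t)\to\infty$ almost surely, and it diverges.
\end{Thrm}

The next two theorems measure the loss, with and without wake-up latency.
\begin{Thrm}\label{thm:sleep}
For $w>0$ and $n/2+1<k\le n$,
\[
\rho^*(n,k,w)=\frac{n-k+1}{n}.
\]
More precisely:
\begin{itemize}
\item[(a)] For any $k$ and $w\ge0$, every non-idling policy is stable if $\max_ik_i\le k$ and $\rho<(n-k+1)/n$.
\item[(b)] Let $w>0$, $k>n/2+1$ and $r>(n-k+1)/n$. There is an $(n,1,k,k)$ system with $\rho<r$ that diverges under N-PQ from some initial state. Class~1 is exponential, and classes 2 and 3 have constant service times.
\item[(c)] For $k=n$, the system in (b) can be chosen so that, for some $\chi>0$, its class~3 service time $S$ may be replaced by any non-degenerate law on $[S,(1+\chi)S]$. The resulting system has $\rho<r$ and diverges from the empty state.
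\end{itemize}
\end{Thrm}

\begin{Thrm}\label{thm:half}
Let $w=0$, and let $\Omega=0.5671\ldots$ be the solution of $\Omega=e^{-\Omega}$.
\begin{itemize}
\item[(a)] For any codes, every non-idling policy is stable if $\rho<(n+1)/(2n)$.
\item[(b)] For $r>\Omega$ and all large $n$, there is an $(n,1,n,n)$ system with $\rho<r$ that diverges under N-PQ from some initial state. Class~1 is exponential, and classes 2 and 3 have constant service times.
\end{itemize}
Thus $1/2<\rho^*(n,n,0)\le\Omega+o(1)$ as $n\to\infty$.
\end{Thrm}

We prove Theorem~\ref{thm:exp} now and the other results in the Appendix.

\subsection{Proof for Exponential Service Times}
Take the system of Example~\ref{ex} with $k_2=k_3=n$ and
\begin{equation}\label{eq:par}
h=n-1-\delta,\qquad \gamma=\theta\delta,\qquad K=\frac1\gamma,\qquad \mu_3=1,\qquad
\lambda=\frac{1+\delta-\gamma}{n}-\frac{K}{\mu_2}.
\end{equation}
Then $n\rho=n-\gamma$. We choose in turn $\theta\in(0,1)$ small, $\delta$ small, $\mu_2$ large and $\mu_1$ large. Put $\varepsilon=\delta^{4n}$. The positive constants $C,c,\kappa$ depend only on $n$, while $C_\theta$ may also depend on $\theta$. The notation $o(\cdot)$ refers to $\delta\to0$ with $\theta$ fixed.

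We saturate server~1. We will show that server time is then left idle at rate at least $c\delta$. For small $\theta$ this exceeds the spare capacity $\gamma$. The main difficulty is that exponential tasks occasionally put the other servers into debt too, so we must bound the cost of recovering from such events.

\subsubsection{Rounds}
A \emph{cold event} is an arrival or a task completion in class 2 or 3. A \emph{round} begins with the hot queue empty. It ends at the first time, at or after the next cold event, at which the hot queue is empty. Cold tasks start only at the ends of rounds, and at those times every nonempty server is locked.

The states between rounds form a Markov chain. A state records the numbers $a_j$ and $b_j$ of class~2 and class~3 tasks held by each server $j$, and the class that it is serving. Let $m_2$ and $m_3$ be the numbers of servers serving these classes, and let $m=m_2+m_3\ge1$. There are three kinds of round.
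\begin{itemize}
\item A \emph{long} round has $m_3\ge2$. It is \emph{regular} if all $m$ tasks in service are completed.
\item A \emph{short} round has $m_3\le1$ and $m_2\ge1$. It is \emph{quiet} if its only cold events are class~2 completions. It is \emph{regular} if it is quiet and all $m_2$ class~2 tasks in service are completed.
\item A \emph{solo} round has $m_3=1$ and $m_2=0$, so only server~1 is nonempty. It is \emph{regular} if it has exactly one cold event. Its first cold event is a class~2 arrival, a class~3 arrival or a completion, with probabilities proportional to $K$, $\lambda$ and $1$.
\end{itemize}
Let $L$ be the length of a round, and let $G$ and $A$ be its numbers of class~2 and class~3 arrivals. Its \emph{size} is $Z=L+A+G/K$.

\begin{Lem}\label{lem:round}
If $\mu_2$ and then $\mu_1$ are large enough, the following hold in every state.
\begin{itemize}
\item[(a)] In a long round, $\E e^{\kappa Z}\le C$, $\E A\le(1-\gamma/2)m_3/n$, and
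$\E[(1+Z)^2;\,\text{irregular}]\le C\delta^{m_3-1}$. Two or more of the tasks in service survive the round with probability at most $\varepsilon$.
\item[(b)] A short round has $\E e^{\kappa Z}\le1+\varepsilon$ and is quiet with probability at least $1-\varepsilon$. If $m_2=n$, $m_3=1$ or $m=1$, it is irregular with probability at most $C\delta^{n-1}$.
\item[(c)] A solo round has $\E e^{\kappa Z}\le1+C/K$ and is irregular with probability at most $\varepsilon$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $S_1,\ldots,S_m$ be the residual service times and $S^*$ their maximum. If $L>t>S^*$, the hot work arriving by time $t$ exceeds $n(t-S^*)$. Since $h<n-1$, the length $L$ has an exponential tail, uniformly in $\delta$, $\theta$ and $\mu_1,\mu_2\ge1$. The Poisson exponential martingale and Cauchy--Schwarz then give $\E e^{2\kappa Z}\le C$. The law of a round depends only on $(m_2,m_3)$. By uniform integrability, it suffices to check the claims with strict inequality in the limit $\mu_1\to\infty$ followed by $\mu_2\to\infty$.

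As $\mu_1\to\infty$, the hot input converges locally uniformly to $ht$. If $m=1$, the hot queue has negative drift, so $L$ converges to the time of the first cold event. This gives (c) and the case $m=1$ of (b).

If $m\ge2$, the hot work converges to
\[
x(t)=\sum_{j=1}^m\min(S_j,t)-(1+\delta)t
\]
until this function returns to zero. The function is concave and increases while two or more tasks remain. So $L$ converges to its positive zero, which is at most $\sum_jS_j/(1+\delta)$. At most one task survives. One does survive exactly when $x(S^*)<0$, that is, when the other $S_j$ sum to less than $\delta S^*$. In that case $L<S^*$.

Now let $\mu_2\to\infty$. In a long round, $\E A=\lambda\E L\le\frac{m_3}{n}(1-\frac{\gamma}{1+\delta})$. With $S$ a unit exponential variable,
\[
\E[(1+Z)^2;\,\text{irregular}]\le C\,\E[(1+S)^2(\delta S)^{m_3-1}],
\]
which gives (a). In a short round $L\to0$, so the round is quiet. If $m_3=1$, the class~3 task is the only survivor. If $m_2=n$, a task survives with probability at most $n\E(\delta S)^{n-1}$, by scaling. This gives (b).
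\end{proof}

\subsubsection{Recovery from an arbitrary state}
A \emph{base state} is a state in which every $a_j$ is zero. Let $z=\sum_ja_j$.

\begin{Lem}\label{lem:rec}
The mean time to reach a base state is at most $C_\theta K(1+z/K)^2$.
\end{Lem}

\begin{proof}
Let $u$ be the largest $a_j$ among the servers serving class~3, with $u=0$ if there are none. Put
\[
s=\max\{u,\ \max_ja_j-\min_ja_j\}+\mathbf 1\{u>0\}.
\]
Consider a round from a state that is not a base state, and mark the new values with primes. A server that starts class~3 has $a_j=0$, and each server completes at most one cold task in a round. So we always have
\begin{equation}\label{eq:any}
u'\le u+G,\qquad s'\le\max\{s+2,\,u+G+1\},\qquad z'\le z+nG.
\end{equation}
Before a long or solo round, $\min_ja_j\le u$, so $1\le z\le2ns$. We need three further facts.
\begin{itemize}
\item[(i)] \emph{A regular long round gives $u'=0$ and $s'\le s-1$.} Arrivals do not change differences between the $a_j$, so we may ignore them. If $u=0$, the minimum is zero and every positive $a_j$ falls by one. If $u>0$, a difference $a_j-a_{j'}$ can grow only if $j$ is not serving class~2, and then it stays at most $u$. The indicator in $s$ drops to zero.
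\item[(ii)] \emph{A short round gives $u'=u$, $s'\le s$ and $z'\le z-1$ with probability at least $1-C\delta^{n-1}$.} If $\min_ja_j=0$, every quiet round has this effect. Otherwise $m_2=n$ or $m_3=1$, and a regular round has this effect by the argument in (i).
\item[(iii)] \emph{Before a solo round, $u=z\ge1$ and $s=u+1$.} In a regular solo round, a class~2 arrival adds $(1,1,n)$ to $(u,s,z)$, and a class~3 arrival changes none of them. A completion, which has probability at least $1/(2K)$, gives $(u',s',z')=(0,s-1,z)$.
\end{itemize}

Define
\[
\Lambda=s^2+10Ku+\delta^2(z+K)^2 .
\]
By \eqref{eq:any}, its increment satisfies $\Delta\Lambda\le C(z+K)(1+G)^2$. In a long round, (i), \eqref{eq:any} and Lemma~\ref{lem:round}(a) give
\[
\E\Delta\Lambda\le-(1-C\delta)(s+10Ku)+C\delta(s+Ku+K^2)+C\delta^2K(s+K).
\]
In a solo round, (iii) gives $\E\Delta\Lambda\le2s-5u+CK+o(s+K)$. In a short round, $\E G^2\le CK^2\varepsilon$, and (ii) gives $\E\Delta\Lambda\le(-\delta^2/2+C\delta^{n-1})(z+K)$. Since $\delta K=1/\theta$, for small $\delta$ we obtain
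\begin{equation}\label{eq:Lam}
\E\Delta\Lambda\le-s/4+C_\theta K\quad\text{(long or solo)},\qquad
\E\Delta\Lambda\le-\delta^2K/4\quad\text{(short)}.
\end{equation}

To handle $s=O(K)$, let $\phi=s+4K\mathbf 1\{u>0\}+\delta^2z$ and $\Psi=e^{-\beta\delta\phi}$, where $\beta$ is a large constant depending on $n$. We bound $\E\Psi'/\Psi$ from below by keeping only the outcomes in (i)--(iii) and using $e^{-x}\ge1-x$. The bounds are
\begin{align*}
(1-C\delta)(1+\beta\delta)-\beta n\delta^3\E G&\ge1+\delta&&\text{(long)},\\
1-\varepsilon+\beta\delta(2-1-n\delta^2)&\ge1+\delta&&\text{(solo)},\\
(1-C\delta^{n-1})(1+\beta\delta^3)&\ge1&&\text{(short)}.
\end{align*}

Let $F=\Lambda+BK^2(1-\Psi)$, and consider a long or solo round. If $s\ge4(C_\theta+1)K$, with $C_\theta$ as in \eqref{eq:Lam}, then $\E\Delta F\le-K$. Otherwise $\delta\phi$ is bounded in terms of $n$ and $\theta$, so $\Psi$ is bounded below. The second term of $F$ then falls in mean by at least $BK\Psi/\theta$, and again $\E\Delta F\le-K$ if $B=B(n,\theta)$ is large. In a short round, $\E\Delta F\le-\delta^2K/4$ and $\E L\le C\varepsilon$. Hence $\E\Delta F\le-cK\,\E L$ in every round. Since $F\le C_\theta(K+z)^2$, (D1) completes the proof.
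\end{proof}

\subsubsection{From one base state to the next}
A \emph{step} starts in a base state and runs for at least one round, until the next base state. Let $T$ be its length. Let $y=\max_{j\ge2}b_j$ at its start, and let $y'$ be the value at its end. In the next lemma, $m_0$ is the number of nonempty servers at the start. The only base state with $y=0$, or equivalently $m_0=1$, is denoted by $\mathbf o$.

\begin{Lem}\label{lem:step}
For small $\delta$, every step has $\E T\le C$. If $m_0\ge2$, then $\E y'\le y-\gamma/4$. If $m_0=1$, then $\E y'\le C\gamma$.
\end{Lem}

\begin{proof}
Call an irregular round a \emph{fault}, with one exception: if $m_0=2$, a first round with exactly one surviving task is not a fault. The \emph{initial part} of the step consists of its rounds up to and including the first fault, or of all its rounds if there is no fault. Let $Y$ be the total size of this part and $M$ its number of long rounds. Until a fault occurs, the step follows one of two patterns.

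\emph{Pattern 1: the first round is long and regular.} Then every $a_j$ equals $G$, and $G$ short rounds with $m_2=n$ complete the step.

\emph{Pattern 2: $m_0=1$, or $m_0=2$ and one task survives the first round.} Call the server of that task, or server~1 if $m_0=1$, the \emph{laggard}. The other $n-1$ servers share a common value $a$ of $a_j$. The laggard has $a+D$ class~2 tasks, where $D\ge0$ is its debt. Fix $n-2$ servers that were empty at the start. They share a common value $q$ of $b_j$.

While the laggard is serving its original class~3 task, the rounds are solo, or short with $m_3=1$, until a solo or long round completes that task. Each solo round is the last one with probability at least $1/(2K)$. Afterwards the laggard serves class~2 until the step ends, and there are three cases.
\begin{itemize}
\item If $a>0$, the next round is short, with $m_2=n$.
\item If $a=q=0$, at most one server is serving class~3. Then $D$ short rounds, each with $m_3=1$ or $m=1$, end the step.
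\item If $a=0<q$, the next round is long, with $n-2\le m_3\le n-1$. It lowers $D$ by one and changes $q$ by $A-1$, which has mean at most $-1/n$.
\end{itemize}

By (D2) applied to $q$, the number $M$ has an exponential tail with constants depending only on $n$. By (D3), the total size $Y_0$ of the long and solo rounds in the initial part has bounded moments. A regular short round removes a class~2 task, so there are at most $nKY_0+1$ short rounds in this part. Another use of (D3) gives $\E Y^8\le C$.

We next add up the probabilities of a first fault. Short and solo rounds contribute at most $CK\delta^{n-1}\le C_\theta\delta^3$. If $m_0\ge3$, long rounds contribute at most $C\delta^{m_0-1}$. If $m_0=1$, servers $2,\ldots,n$ are in identical states, so $m_3\ge n-1$ in each long round and the contribution is at most $C\delta^{n-2}$. If $m_0=2$, Pattern~2 has probability at most $C\delta$, and the contribution is at most $\varepsilon+C\delta\cdot C\delta+C\delta^{n-3}$. As $n\ge5$,
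\[
\Prob(\text{fault})\le C_\theta\delta^3\ \text{ if }m_0\in\{1,n\},\qquad
\Prob(\text{fault})\le C_\theta\delta^2\ \text{ otherwise}.
\]
Let $T^+$ be the length of the step after its initial part. After a first fault, $z\le nKY$. Lemma~\ref{lem:rec} and H\"older's inequality give
\begin{equation}\label{eq:Tplus}
\E T^+\le C_\theta K\,\Prob(\text{fault})^{3/4}=
\begin{cases}o(\gamma),&m_0\in\{1,n\},\\ o(1),&\text{otherwise}.\end{cases}
\end{equation}
In particular, $\E T\le\E Y+\E T^+\le C$.

Suppose $m_0\ge2$. A regular first round removes one task from every positive $b_j$, and $y$ increases only through arrivals. Therefore
\[
\E y'-y\le-1+C\delta^{m_0-1}+\Big(1-\frac\gamma2\Big)\frac{m_0}{n}+CK\varepsilon+\E[Y;\text{Pattern 2}]+\lambda\E T^+ .
\]
The Pattern~2 term is zero for $m_0\ge3$ and $O(\sqrt\delta)$ for $m_0=2$. So the right side is $-\gamma/2+o(\gamma)$ for $m_0=n$, and at most $-1/n+o(1)$ for $m_0<n$.

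Suppose $m_0=1$. By \eqref{eq:Tplus} and $\E Y^8\le C$, we have $\E[y';\text{fault}]=o(\gamma)$. Without a fault, $y'>0$ requires a class~3 arrival in a solo round, and it requires the debt $D_0$ at that moment to be used up by long rounds. Thus $M\ge D_0$. The event $D_0=d$ requires a class~3 arrival in solo round number $d+1$, so it has probability at most $1/K$. Given this event, $q=1$. Then $M$ and the number of class~3 arrivals before any fault have exponential tails, uniformly in $d$. The latter number bounds $y'$. By Cauchy--Schwarz,
\[
\E[y';\text{no fault}]\le\sum_{d\ge0}K^{-1}Ce^{-cd}\le C\gamma.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exp}}
Let $\tau$ be the time for the chain of rounds to return to $\mathbf o$. By Lemma~\ref{lem:step} and (D1), the mean number of steps in this cycle is at most $1+(4/\gamma)C\gamma$. Hence $\E\tau\le C_*$, where $C_*$ depends only on $n$.

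Let $I$ be the total idle time of the servers in the cycle. In a solo round, hot work takes mean server time $h\E L$, and cold work takes at most $\E L$. The mean idle time is therefore at least $\delta\E L\ge\delta/(K+2)$. With probability at least $1-2/K$, a solo round is followed by one short round and then by another solo round of the same cycle. So a cycle has at least $K/2$ solo rounds on average, and $\E I\ge\delta/4$.

Let $H$ be the number of class~3 tasks that server~1 completes in the cycle. All other work that arrives in the cycle is served in it. Wald's identity gives
\[
n\E\tau=\E I+\Big(h+\frac{nK}{\mu_2}+(n-1)\lambda\Big)\E\tau+\E H .
\]
Using \eqref{eq:par} and choosing $\theta<1/(4C_*)$, we get
\[
\lambda\E\tau-\E H=\E I-\gamma\E\tau\ge\delta\Big(\frac14-\theta C_*\Big)>0 .
\]
The cycles are independent and identically distributed, so server~1 serves class~3 at a long-run rate below $\lambda$. By Section~\ref{sec:sat}, the real system diverges from a state in which server~1 holds many class~3 tasks and the other servers are empty.

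This state is reachable from the empty state, and the empty state is reachable from every state. The Markov chain started empty is therefore irreducible and transient. Only finitely many states have a given number of jobs, so $N(t)\to\infty$ almost surely. \hfill$\square$

\section{Discussion}
\subsection{Impact of wake-up latency}
Consider 14 servers whose weakest code is a $(14,10)$ code. FCFS supports every load below one. N-PQ is guaranteed to support every load below $15/28$ if the servers wake instantly. With any $w>0$, the guarantee is exactly $5/14$. The value of $w$ does not matter, because the examples can be rescaled in time. In fact $w$ is much shorter than a class~3 task in our examples. A wake-up latency can therefore decide stability even when it is small compared with the longest service times.

\subsection{Impact of the code}
The minimum distance $n-k+1$ is usually chosen for fault tolerance. Theorem~\ref{thm:sleep} gives it a second meaning: it is the number of servers that a backlog is certain to keep working. Under N-PQ with sleep states, raising the rate of a high-rate code saves storage but lowers the guaranteed capacity.

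\subsection{Limits of the results}
The examples are worst cases, with widely separated task lengths. In Theorem~\ref{thm:exp} the load is close to one, and we have not computed how close. The large losses in Theorems~\ref{thm:sleep} and~\ref{thm:half} are proved only for constant or nearly constant cold service times. Those in Theorem~\ref{thm:sleep} also use servers that sleep without a timeout. Parts (a) of these theorems give sublinear backlog, and we do not claim latency bounds for them.

\section{Conclusions}
In a multi-tenant erasure-coded DSS with identical servers, a load below one does not ensure stability under non-preemptive priority, even with exponential service. With immediate sleep and a positive wake-up latency, the capacity guaranteed over exponential and bounded service times is exactly the minimum distance of the weakest code, provided that $k>n/2+1$. Without wake-up latency, more than half of the capacity is always available, and FCFS keeps all of it in both cases. It remains open to find the largest loss when all classes are exponential, and to close the gap between $1/2$ and $\Omega$.

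\appendices
\section{Sufficient Conditions for Stability}
\subsection{Proof of Lemma~\ref{lem:fcfs}}
Let $V_j$ be the time that server $j$ needs to finish any wake-up in progress and to dispose of its present tasks. Under FCFS, later arrivals do not affect this time. A new task can start at server $j$ after a delay $v_j$, which is $w$ if the server is asleep and $V_j$ otherwise. If the task occupies the server for a time $\xi_j$, the new value of $V_j$ is $v_j+\xi_j$.

For an exponential class, $\mu_i\E\xi_j$ is the probability that server $j$ is among the first $k_i$ to finish. These probabilities sum to $k_i$ and are ordered oppositely to the $v_j$. Chebyshev's sum inequality gives
\[
\sum_jv_j\E\xi_j\le\frac{\bar k_i}{n\mu_i}\sum_jv_j .
\]
The same bound holds for a bounded class, since there $\E\xi_j\le1/\mu_i$. Hence $\sum_jV_j^2$ has drift at most $-2(1-\rho)\sum_jV_j+C$, where $C$ depends on the system.

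From a bounded set of workloads, a fixed period without arrivals leads to the empty state. So the process regenerates with finite mean cycle length, and $\sum_jV_j$ has a finite stationary mean. Stability follows. The latency of a job is at most $w+\max_jV_j$ plus its longest task time, and Poisson arrivals see time averages \cite{Wolff}. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:sleep}(a) and Theorem~\ref{thm:half}(a)}
Let $F=W$ for the first claim and $F=W+\max_jU_j$ for the second. Fix $\alpha>0$. Arrivals have a finite rate, so there is $\alpha'>0$ for which the following holds almost surely for all large $t$. If $v\le t$ and $F(v)\ge\alpha t$, then $u=v-\alpha't\ge0$, and the server $j$ that maximizes $U_j(v)$ holds some task throughout $[u,v]$.

For the first claim, at least $n-k+1$ servers hold a task of that job throughout $[u,v]$. They are all working from time $u+w$ on. By \eqref{eq:W},
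\[
F(v)\le F(u)-(n-k+1-n\rho)\alpha't+o(t).
\]
For the second claim, server $j$ works throughout $[u,v]$. While it serves a job of class $i$, at least $n-k_i+1$ servers hold tasks of that job, and they are all working because $w=0$. Adding \eqref{eq:W} and \eqref{eq:U} gives
\[
F(v)\le F(u)-(n+1-2n\rho)\alpha't+o(t).
\]
In both cases $F(u)\ge\alpha t$. If $F(t)\ge\alpha t$, we could repeat this argument until $u<0$, which is a contradiction. Hence $F(t)/t\to0$. \hfill$\square$

\section{Examples with a Large Loss of Capacity}
\subsection{Proof of Theorem~\ref{thm:sleep}(b) and (c)}
\subsubsection{The system}
Let $d=n-k+1$. Take Example~\ref{ex} with $k_2=k_3=k$ and $d<h<d+1/2$, and put $\zeta=(h-d)/2$. Class~2 tasks take time $\sigma$. Class~3 tasks take time $1$ in (b). In (c), where $d=1$, they take a time in $[1,1+\chi]$, with $\chi=\zeta/(2n)$. Time can be rescaled, so we are free to choose $w$.

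We choose in turn $h$ close to $d$, $\lambda$ small, $w$ small, a horizon $T$ large, $K$ large, $\sigma<w$ small, a tolerance $\eta<\sigma$ small, and $\mu_1$ large. Then $\rho\le h/n+K\sigma+2\lambda<r$.

Let $\ell=1/(100n)$. Call the arrivals \emph{typical} on an interval if both of the following hold.
\begin{itemize}
\item Each subinterval of length $x\ge\eta$ receives hot work between $(h-\zeta)x$ and $(h+\zeta)x$.
\item Each subinterval of length $x\ge\ell$ receives between $0.9Kx$ and $1.1Kx$ class~2 jobs.
\end{itemize}
On a fixed interval, these have probability tending to one as $\mu_1\to\infty$ and as $K\to\infty$, respectively.

Saturate $\cV=\{1,\ldots,d\}$, and let $\cJ$ consist of the other $k-1\ge d+1$ servers. In (b), start the servers within each group in identical states. They then remain identical. Each group has fewer than $k$ servers, so no cold task is cut short.

In (c), the servers of $\cJ$ may finish a common class~3 job at different times. We say that a \emph{split} occurs one time unit after they start it if less than $h-\zeta$ hot work has arrived in that unit. Without a split, the hot work at that time is at least $\zeta>n\chi$. All of $\cJ$ is then released before the hot queue empties, and its servers are identical again. Each such job causes a split with probability at most $e^{-c_1\mu_1}$, where $c_1>0$ depends only on $h$. In (b) there are no splits, by definition.

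A \emph{cycle} starts at a time, called $0$, when all of $\cJ$ is asleep. The state of $\cV$ is arbitrary. The cycle ends when all of $\cJ$ is next asleep at or after the earlier of $T$ and the first split. Our aim is to show that $\cV$ starts only $O(\log T)$ class~3 tasks in a cycle, on average.

\subsubsection{Before a split}
An \emph{active period} of $\cJ$ runs from the start of a wake-up to the next sleep or split. Count hot work divided by $k-1$, together with $\sigma$ for each class~2 job and $2$ for each class~3 job. If an active period lasts longer than $x$, the work so counted in its first $x$ time units is at least $x-w$. This work arrives at rate below $1-1/(8n)$, so active periods have uniformly exponential tails. At most $T/w+1$ of them begin in $[0,T]$. The longest of these, $B$, satisfies $\E B^2\le C\log^2T$, where $C$ now depends on $n$ and $w$.

Call the cycle \emph{good} if the arrivals are typical on $[0,T+2]$ and no cold job arrives there within $\eta$ of the end of a cold task of $\cV$. These endings are at least $\sigma$ apart, and each is determined when its task starts. So the second condition fails with probability $O(K\eta T/\sigma)$. We may therefore assume that a cycle is good with probability at least $1-1/(T+1)$.

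Consider a good cycle during $[0,T]$. It has no split in this interval. A \emph{move} of $\cJ$ is the start of a cold task or of a sleep, with time $0$ counted as a sleep. Suppose that $\cV$ starts a cold task at time $t$. The hot queue is then empty, so $\cJ$ has been locked, asleep or waking since its last move. That move was made less than $\eta$ before $t$, because $\cV$ alone cannot keep up with the hot input. No cold job has arrived in between, since either the two times coincide or a cold task of $\cV$ ended between them. As $\eta<\sigma$, different starts of $\cV$ are paired with different moves.

Let $D$ be the number of class~2 tasks waiting at a server of $\cV$, minus the number at a server of $\cJ$. Initially $D\ge0$, and the following cases show that this persists.
\begin{itemize}
\item If the paired move is a class~2 start, then $\cV$ also starts class~2, and the pair leaves $D$ unchanged.
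\item If it is a class~3 start or a sleep, no class~2 task is waiting at $\cJ$. If $D>0$, then $\cV$ starts class~2 and $D$ falls by one. If $D=0$, then $\cV$ starts class~3.
\end{itemize}
Unpaired moves do not lower $D$. Call a class~3 start of $\cV$ \emph{joint} if $\cJ$ holds a class~3 task at that time, and \emph{lone} otherwise. In a good cycle, a joint start is paired with a class~3 start, and a lone start is paired with a sleep.

After a joint start, hot work accumulates and both groups are released before it is cleared. They then serve class~2 in step, with $D=0$, until $\cV$ starts class~3 again. Hence joint starts occur in runs. Each run lies within one active period and is ended by a lone start or by time $T$.

A lone start at time $t$ is followed by no class~3 arrival in $[t,t+1]$ with conditional probability $e^{-\lambda}\ge1/2$. Suppose that this happens in a good cycle. An active period covering $[t+1/2,t+1]$ would by time $t+1$ have some length $x\ge1/2$ and have received work at most $(1-\frac1{8n})x<x-w$, which is impossible. So $\cJ$ is asleep at some time in $[t+1/2,t+1]$, having served all the class~2 arrivals of $[t,t+1/2]$. Thus $D\ge0.45K$. There are at most $2(T+1)/w$ class~3 starts and sleeps of $\cJ$ in $[0,T]$. If $K>5(T+1)/w$, then $\cV$ starts no further class~3 task up to time $T$.

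The number of lone starts in a good cycle is therefore at most a variable $M$ with $\Prob(M>m)\le2^{-m}$. Including the time after $T$, the number of class~3 starts of $\cV$ before any split is at most
\[
(M+2)(B+2)+(T+1)\mathbf 1\{\text{not good}\}.
\]
Its mean is at most $C\log T$.

\subsubsection{After a split}
This part is needed only for (c), so $d=1$ and $h+\zeta<7/4$. Let $X$ be the hot work. For $j\in\cJ$, let $a_j$ be the number of waiting class~2 tasks. Let $g_j$ be twice the number of waiting class~3 tasks, plus one if such a task is in service. Put
\[
\Phi=M_1X+\frac1K\sum_{j\in\cJ}a_j+M_2\sum_{j\in\cJ}g_j,\qquad M_1=\frac{40(6n+1)}{\ell},\qquad M_2=10M_1+6n+1 .
\]

\begin{Lem}\label{lem:split}
From any state, the mean time until all of $\cJ$ is asleep is at most $C'(1+\Phi)e^{2w\mu_1}$, where $C'$ does not depend on $\mu_1$. For fixed parameters, the second moment of this time is $O((1+\Phi)^2)$.
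\end{Lem}

\begin{proof}
Suppose that $\Phi(0)>6n+2$, and that on $[0,5]$ the arrivals are typical and include no class~3 job. We claim that $\Phi(5)\le\Phi(0)-1/2$. Arrivals add at most $10$ to $X$ and at most $6n$ to $\sum_ja_j/K$. If a server of $\cJ$ serves class~3 during $[0,5]$, some $g_j$ falls and the claim follows.

Assume that none does. Once the hot queue has been nonempty for a time $w$, all of $\cJ$ is serving it, and $|\cJ|\ge2$. Hence
\[
X(t)\le(X(0)-t/4)^++4w .
\]
If $X(0)>\ell/20$, then $X$ falls by at least $\ell/40$ and the claim follows. Otherwise $X\le\ell/10$ throughout, and $M_1X(5)\le1/4$ for small $w$. If every server of $\cJ$ has no waiting cold task at some time, then $\Phi(5)\le6n+1$ and the claim again follows.

So let $j\in\cJ$ have a waiting cold task throughout. After time $w$, it is serving class~2 whenever the hot queue is empty. Each class~2 start of another server thus falls within a different class~2 task of $j$. In any subinterval of $[w,5]$, server $j$ therefore starts at least as many class~2 tasks as any other server, less one. There are two cases.

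\emph{Case 1: some other server has a waiting cold task, and does not serve class~3, throughout an interval of length $\ell$.} In the last $\ell-w$ time units of this interval, that server and $j$ are both working. Together they spend at least $2(\ell-w)-\ell/10-7\ell/4\ge\ell/10$ on class~2. So $j$ starts at least $\ell/(20\sigma)-2\ge7nK$ class~2 tasks, which proves the claim.

\emph{Case 2: there is no such interval.} Then each other server $j'\in\cJ$ has $a_{j'}=0$ at some time in every interval of length $\ell$. Also, server~1 starts a class~3 task at some time $u\le2+\ell$, finishes it at $u'\in[u+1,u+2]$, and starts the next at $u''\le u'+\ell$. We compare $j$ with the following three sets of starts.
\begin{itemize}
\item During $[w,u']$, server $j'$ starts all class~2 arrivals of $[w,u'-\ell]$.
\item During $[u',u'']$, server~1 starts all those of $[u,u'']$.
\item During $[u'',5]$, server $j'$ starts all those of $[u'',5-\ell]$.
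\end{itemize}
The arrivals of $[u,u'-\ell]$ are counted an extra time, and those of $[0,w]$ and $[5-\ell,5]$ one time fewer. So $a_j$ falls by at least $0.9K(1-\ell)-2.2K\ell-3\ge0.8K$. Every other $a_{j'}$ ends at most at $1.1K\ell$. This proves the claim.

The assumed event has probability close to one when $\lambda$ is small and $K,\mu_1$ are large. The increase of $\Phi$ over $[0,5]$ has an exponential moment bounded in terms of $n$. By (D2), the time to reach $\{\Phi\le6n+2\}$ has $p$th moment $O((1+\Phi)^p)$, uniformly in $\mu_1$.

In this set, $\cJ$ holds no class~3 task and $O(K)$ class~2 tasks. Suppose that for a time $O(K)$ no cold job arrives and the hot input is typical. The hot queue then empties in every unit of time, so all of $\cJ$ becomes empty. The probability of this is bounded below independently of $\mu_1$. If no job arrives in the next $w$ time units, all of $\cJ$ is asleep. An attempt thus succeeds with probability at least $c'e^{-2w\mu_1}$. Repeating the attempt after each return to the set proves both bounds.
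\end{proof}

A cycle has a split with probability at most $CTe^{-c_1\mu_1}$. The value of $\Phi$ at the split has a second moment bounded independently of $\mu_1$. Take $w<c_1/4$. By Lemma~\ref{lem:split} and Cauchy--Schwarz, the mean time in the cycle after a split tends to zero as $\mu_1\to\infty$. So does the mean number of class~3 starts of $\cV$ in that time.

\subsubsection{Conclusion}
A cycle has on average at least $\lambda T/2$ class~3 arrivals, and at most $C\log T+1$ class~3 starts of $\cV$. Choose $T$ so that the difference is at least one. These bounds hold for every initial state of $\cV$. The two counts and the cycle length also have uniformly bounded second moments. By the martingale strong law, arrivals minus starts grow linearly, and by Kolmogorov's inequality their minimum is tight uniformly in the initial state. Section~\ref{sec:sat} now gives (b).

For (c), it remains to reach a large backlog at server~1 from the empty state. Choose $x_1<x_2$ such that class~3 times at most $x_1$, and at least $x_2$, both have positive probability. With positive probability, $m$ class~3 jobs arrive during the first wake-up and nothing else arrives until $\cJ$ has served them, while all their tasks take at least $x_2$ at server~1 and at most $x_1$ elsewhere. When all of $\cJ$ is asleep, server~1 still holds at least $m(1-x_1/x_2)$ tasks. Taking $m$ large completes the proof. \hfill$\square$

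\subsection{Proof of Theorem~\ref{thm:half}(b)}
Use the preceding system with constant cold service times, $k=n$, $w=0$ and $h=5/4$. Fix $\lambda$ with $\Omega<\lambda<\min(r,1)$. Choose in turn an integer $x$ large, $n$ large, $K$ large, $\sigma$ small, $\eta<\sigma$, and $\mu_1$ large. Then $\rho=h/n+K\sigma+\lambda<r$. Saturate server~1. All rates below are upper long-run rates, and the bounds hold almost surely.

The work of $\cJ$ is dominated by that of an M/G/1 queue with load $h/(n-1)+K\sigma+\lambda$, which is bounded away from one. Call a maximal interval in which $\cJ$ holds a class~3 task a \emph{period}. The gaps between periods are independent exponential variables of rate $\lambda$. They fill at most a fraction $1-\lambda$ of the time, so they occur at rate at most $\lambda(1-\lambda)$. In a gap of length $g$, server~1 starts at most $\lfloor g\rfloor+1$ class~3 tasks. Its class~3 starts in gaps therefore have rate at most
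\begin{equation}\label{eq:gap}
\frac{\lambda(1-\lambda)}{1-e^{-\lambda}}<\lambda,
\end{equation}
where the inequality holds because $e^{-\lambda}<\lambda$.

Call a period \emph{good} if three conditions hold. It begins with $\cJ$ idle and more than $x$ class~2 tasks waiting at server~1. It lasts at most $x$. The hot input is typical for $x$ time units from its start. In a good period, each cold start of server~1 is paired with a different cold start of $\cJ$, as before. The debt $D$ initially exceeds $x$, and only the pairs formed with the at most $x$ class~3 starts of $\cJ$ lower it. So server~1 starts no class~3 task in a good period.

We now bound the rate $\nu$ of the other periods. The fraction of time in which $\cJ$ serves class 1 or 2 is at most $h/(n-1)+K\sigma$. When $\cJ$ is idle, server~1 is locked. It serves class~2 for a fraction at most $K\sigma$ of the time. It serves class~3 with at most $x$ class~2 tasks waiting for a fraction at most $(x+1)/K$. Poisson arrivals see time averages \cite{Wolff}, so these fractions bound the rate at which the first condition fails.

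Each period lies in a busy period of the dominating queue. Hence the sum of the squared lengths of the periods grows at rate at most a constant $C_\lambda$, which depends only on $\lambda$. Altogether,
\[
\nu\le\frac{h}{n-1}+2K\sigma+\frac{x+1}{K}+\frac{C_\lambda}{x^2}+\Prob(\text{hot input not typical on }[0,x]),
\]
and this can be made arbitrarily small. By Cauchy--Schwarz, server~1 starts class~3 tasks in these periods at rate at most $\nu+\sqrt{C_\lambda\nu}$. Together with \eqref{eq:gap}, its total rate is below $\lambda$, and Section~\ref{sec:sat} applies. \hfill$\square$

\end{document}
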